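# Optimal Semilocal Error Bounds for Newton-like Methods with an Arbitrary Schedule of Derivative Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear equations in real Banach spaces under a power series majorant, which covers the Kantorovich condition, the γ-condition and Smale's condition. A method works in rounds, and in round $k$ it may evaluate the operator and its derivatives up to order $p_k$ throughout a subspace of bounded dimension. For every schedule $p_1,\dots,p_n$ we give a Newton-like method that uses one point per round, and prove a semilocal convergence theorem with an explicit error estimate. We then prove that in $\ell_1$ and $L^1$ no deterministic method with the same schedule has a smaller worst-case error. Only evaluations are counted. As an application, we determine the value of second derivatives in these two spaces under Smale's condition with $\alpha=3-2\sqrt2$. If a fixed number $H$ of rounds may have order two and the others have order at most one, then accuracy $\varepsilon$ takes $(H+1)(2^H\log_2(1/\varepsilon))^{1/(H+1)}+O(1)$ rounds.

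**AMS subject classifications:** 65J15, 65H10, 65Y20

**Key words:** Newton-like method, γ-condition, majorising sequence, optimal error estimate, lower bound.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a smooth operator from a ball in $X$ into $Y$. The equation
$$F(x)=0 \tag{1.1}$$
is usually solved by the Newton method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$ or by one of its many modifications.

A semilocal theorem compares such an iteration with a scalar one. It gives an estimate $\|x_n-x^*\|\le t^*-t_n$, where $t^*$ is the least positive root of a majorising function $g$. Kantorovich [1] used a quadratic $g$. Smale [2] introduced hypotheses at a single point for analytic operators, and Wang [3] weakened them to the γ-condition, for which
$$g(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad \alpha=\beta\gamma\le 3-2\sqrt2. \tag{1.2}$$

Many Newton-like methods have been proposed to speed up the convergence. Shamanskii's method [4] reuses a Jacobian, and the interpolatory iterations of Traub & Woźniakowski [5] use higher derivatives. Homeier's method [6] takes a second Jacobian at an auxiliary point:
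$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\tfrac12\big[F'(x_n)^{-1}+F'(y_n)^{-1}\big]F(x_n). \tag{1.3}$$
Lin, Wu, Chen, Liu & Dai [7] studied (1.3) under the γ-condition. Their estimate for one step is smaller than the estimate for two Newton steps, although less is evaluated. This raises a general question. *What is the best error estimate that a given pattern of evaluations can support, and which method attains it?*

We answer this question for power series majorants and for evaluations made in rounds. In round $k$, a method may evaluate $F,\dots,F^{(p_k)}$ throughout a subspace of bounded dimension. The optimal method keeps a polynomial model of $F$, overwrites its low-order Taylor coefficients with the new data, and retains the others. Starting from $P_0(x)=A(x-x_0)$, where $A$ is $F'(x_0)$ or a given approximation to it, the method is
$$P_k(x)=P_{k-1}(x)+\sum_{j=0}^{p_k}\frac{1}{j!}(F-P_{k-1})^{(j)}(x_{k-1})(x-x_{k-1})^j,\qquad P_k(x_k)=0. \tag{1.4}$$
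Here $p_k$ is lowered to $q$ if the hypotheses control only $q+1$ derivatives. The schedules $(1,1,\dots)$, $(1,0,\dots,0,1,0,\dots)$ and $(p,p,\dots)$ give the Newton, Shamanskii and interpolatory iterations.

Theorem 2.1 gives a majorant estimate for (1.4) for every schedule and in every real Banach space. Theorem 2.2 shows that in $\ell_1$ and $L^1$ no deterministic method improves this estimate, even by a constant factor, and even if it chooses the orders adaptively. Theorem 2.3 solves the resulting scheduling problem in these spaces at $\alpha=3-2\sqrt2$. Under Smale's condition, for example, a single second derivative lowers the number of rounds from $\log_2(1/\varepsilon)+O(1)$ to $(8\log_2(1/\varepsilon))^{1/2}+O(1)$.

The sharp bounds of Gragg & Tapia [8] and Potra & Pták [9] concern one method at a time. Bounds that hold for whole classes of methods have mostly concerned the local order [5, 10, 11], or the complexity up to constant factors [12]. The closest exact result we know is that of Jang & Ryu [13], who proved that Picard iteration is optimal for smooth contractions in Euclidean space even when derivatives are available. Our lower bound uses the resisting oracle of Nemirovsky & Yudin [14] and, as in Refs. [13, 15], a chain of hidden directions. The splitting of the majorant in Lemma 2.4 was suggested by the description of Newton iterates through Strahler numbers of trees, due to Esparza, Kiefer & Luttenberger [16].

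Section 2 contains the theorems and their proofs. Section 3 gives numerical values and applies the lower bound to known methods, showing in particular that the estimate stated in Ref. [7] cannot hold. Section 4 concludes.

## 2. Main Results

We translate so that $x_0=0$. We fix an isomorphism $A:X\to Y$, known to the method, and write (1.1) as $x=G(x)$ with $G(x)=x-A^{-1}F(x)$. Let
$$\varphi(t)=\beta+\sum_{j\ge1}a_jt^j,\qquad \beta>0,\quad a_j\ge0,$$
have radius of convergence $R$. We assume that $g(t)=\varphi(t)-t$ has a root in $(0,R)$, and denote the least one by $t^*$. We fix $\rho\in[t^*,R)$ and put $B=\overline{S(0,\rho)}$, the closed ball of radius $\rho$.

**Definition 2.1.** Let $q\in\{0,1,\dots,\infty\}$. The class $\mathcal F_q$ consists of the operators $F$ of class $C^{q+1}$ near $B$ such that
$$\|G^{(j)}(x)\|\le\varphi^{(j)}(\|x\|)\quad\text{for all }x\in B\text{ and all integers }0\le j\le q+1. \tag{2.1}$$

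For finite $q$, integration along rays shows that it suffices to require (2.1) on $B$ for $j=q+1$, and at $x=0$ for $j\le q$. If $a_1=0$, then necessarily $A=F'(x_0)$. The choice $q=1$, $\varphi(t)=\beta+Kt^2/2$ gives the Kantorovich condition. For the function (1.2) and $\rho=(1-1/\sqrt2)/\gamma$, the choice $q=1$ gives the γ-condition, $q=2$ gives its second-order version, and $q=\infty$ gives Smale's condition.

A *schedule* is a sequence of integers $p_k\ge0$, and we write $\bar p_k=\min\{p_k,q\}$. Let $\mathcal T^p_z$ denote the Taylor polynomial of degree $p$ at $z$. In terms of $M_k=I-A^{-1}P_k$, the method (1.4) is
$$M_0=0,\qquad M_k=M_{k-1}+\mathcal T^{\bar p_k}_{x_{k-1}}(G-M_{k-1}),\qquad x_k=M_k(x_k), \tag{2.2}$$
where $x_k$ is the limit of the successive approximations for $M_k$ started at $x_{k-1}$. The method does not depend on $\varphi$. Its majorising sequence is defined by $t_0=0$ and
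$$m_0=0,\qquad m_k=m_{k-1}+\mathcal T^{\bar p_k}_{t_{k-1}}(\varphi-m_{k-1}),\qquad t_k=\min\{t\ge t_{k-1}:m_k(t)=t\}. \tag{2.3}$$
We put $R_k=G-M_k$ and $r_k=\varphi-m_k$.

We first recall the classical majorant principle, with its short proof.

**Lemma 2.1.** *Let $h\in C^1[s,s']$ have a nonnegative nondecreasing derivative, and let $s'$ be its least fixed point. Suppose that $\Phi$ is $C^1$ near $\overline{S(z,s'-s)}$, and that on this ball*
$$\|\Phi(z)-z\|\le h(s)-s,\qquad \|\Phi'(x)\|\le h'(s+\|x-z\|).$$
*Then $\Phi$ has exactly one fixed point in the ball, and the successive approximations from $z$ converge to it.*

*Proof.* If $\|v-z\|\le\sigma-s$ and $\|w-v\|\le\sigma'-\sigma$ with $\sigma'\le s'$, integration along $[v,w]$ gives $\|\Phi(w)-\Phi(v)\|\le h(\sigma')-h(\sigma)$. Let $v_i=\Phi^i(z)$ and $\sigma_i=h^i(s)$, so that $\sigma_i\uparrow s'$. By induction, $\|v_{i+1}-v_i\|\le\sigma_{i+1}-\sigma_i$, and $\|w-v_i\|\le s'-\sigma_i$ for every fixed point $w$ in the ball. Both claims follow. □

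**Lemma 2.2.** *The sequence (2.3) is well defined and increases to $t^*$. For $k\ge1$, the functions $m_k$, $r_k$ and all their derivatives are nonnegative on $[t_{k-1},t^*]$.*

*Proof.* Suppose that $m_{k-1}$, $r_{k-1}$ and all their derivatives are nonnegative on $[t_{k-1},t^*]$, as they are for $k=1$. The polynomial $m_k-m_{k-1}$ has nonnegative coefficients in $t-t_{k-1}$. The function $r_k$ is a Taylor remainder of $r_{k-1}$ at $t_{k-1}$. This proves the nonnegativity for $m_k$ and $r_k$.

Since $m_k(t_{k-1})=\varphi(t_{k-1})\ge t_{k-1}$ and $m_k(t^*)\le\varphi(t^*)=t^*$, the point $t_k$ exists in $[t_{k-1},t^*]$. Finally, $t_k=m_k(t_k)\ge m_k(t_{k-1})=\varphi(t_{k-1})$, so $t_k\ge\varphi^k(0)\to t^*$. □

**Theorem 2.1.** *Let $F\in\mathcal F_q$. Then $F$ has exactly one zero $x^*$ in $\overline{S(0,t^*)}$. For every schedule the method (2.2) is well defined, and*
$$\|x_k-x_{k-1}\|\le t_k-t_{k-1},\qquad \|x_k-x^*\|\le t^*-t_k\to0. \tag{2.4}$$

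*Proof.* The first assertion is Lemma 2.1 with $\Phi=G$, $h=\varphi$, $z=0$ and $s=0$. We prove the first inequality in (2.4) by induction, together with
$$\|M_k'(x)\|\le m_k'(\tau),\qquad \|R_k^{(j)}(x)\|\le r_k^{(j)}(\tau)\quad(0\le j\le q+1), \tag{2.5}$$
whenever $\tau=t_k+\|x-x_k\|\le t^*$. For $k=0$, (2.5) is (2.1).

Assume (2.5) for $k-1$, and let $\tau'=t_{k-1}+\|x-x_{k-1}\|\le t^*$. The Taylor coefficients of $M_k-M_{k-1}$ at $x_{k-1}$ are bounded in norm by those of $m_k-m_{k-1}$ at $t_{k-1}$. Hence $\|M_k'(x)\|\le m_k'(\tau')$.

For $j>\bar p_k$ we have $R_k^{(j)}=R_{k-1}^{(j)}$ and $r_k^{(j)}=r_{k-1}^{(j)}$. For $j\le\bar p_k$ we have $R_k^{(j)}(x_{k-1})=0$ and $r_k^{(j)}(t_{k-1})=0$. Since $\bar p_k+1\le q+1$, integration along $[x_{k-1},x]$ gives $\|R_k^{(j)}(x)\|\le r_k^{(j)}(\tau')$ for all $j\le q+1$. Moreover,
$$\|M_k(x_{k-1})-x_{k-1}\|=\|R_{k-1}(x_{k-1})\|\le r_{k-1}(t_{k-1})=m_k(t_{k-1})-t_{k-1}.$$
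Lemma 2.1 now yields $x_k$, with $\|x_k-x_{k-1}\|\le t_k-t_{k-1}$. It follows that $\tau'\le t_k+\|x-x_k\|$, so (2.5) holds for $k$ by Lemma 2.2.

In particular, $\|x_k\|\le t_k$ and $\|G(x_k)-x_k\|=\|R_k(x_k)\|\le r_k(t_k)=\varphi(t_k)-t_k$. By Lemma 2.1 with $z=x_k$ and $s=t_k$, the map $G$ has a fixed point in $\overline{S(x_k,t^*-t_k)}\subset\overline{S(0,t^*)}$. This point must be $x^*$. □

We next specify the methods with which (2.2) is compared.

**Definition 2.2.** A *method of width $d$* is a deterministic procedure that knows $A$, $\varphi$, $q$ and $\rho$, and performs one or more rounds. In round $k$ it chooses an order $p_k$ and a subspace $E_k\subset X$ of dimension at most $d$. It then receives $F^{(j)}(x)$, as a full multilinear operator, for all $x\in E_k\cap B$ and all $j\le p_k$ for which this derivative exists. Finally it outputs a point $\hat x$. All choices, including the decision to stop, may depend arbitrarily on the earlier answers. By a *method* we mean a method of some finite width.

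Thus memory, simultaneous nodes, exact line searches and exact integrals along segments are all allowed. The iteration (2.2) is a method of width one.

The lower bound needs three lemmas. For a finite set $U$ of positive integers, $\ell_1(U)$ denotes the span of the unit vectors $\delta_i$, $i\in U$, in $\ell_1$.

**Lemma 2.3.** *Let $L>D$ and $K$ be positive integers, let $|U|\ge LK+1$, and let $E\subset\ell_1(U)$ be a subspace of dimension at most $D$. There are a set $U'\subset U\setminus\{\min U\}$ with $|U'|=K$ and a projection $T$ of $\ell_1(U)$ onto $\ell_1(U')$ such that $TE=\{0\}$ and*
$$\|z-Tz\|+\|Tz\|\le\Big(1+\frac{2D}{L-D}\Big)\|z\|.$$

*Proof.* By Auerbach's lemma, $E$ has a basis of unit vectors $b_i$ whose coefficient functionals $b_i^*$ have norm one. Take $L$ disjoint subsets of $U\setminus\{\min U\}$ of size $K$. For one of them, say $U'$, the coordinate projection $Q$ onto $\ell_1(U')$ satisfies $\sum_i\|Qb_i\|\le D/L$.

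For $v\in E$ we then have $\|Qv\|\le(D/L)\|v\|$, so $\|v-Qv\|\ge(1-D/L)\|v\|$. By the Hahn–Banach theorem, there are functionals $f_i$ of norm at most $L/(L-D)$ with $f_i(v-Qv)=b_i^*(v)$ on $E$. Put
$$Tz=Qz-\sum_if_i(z-Qz)\,Qb_i.$$
This map has range in $\ell_1(U')$, is the identity on $\ell_1(U')$, and vanishes on $E$. The inequality follows from $\|T-Q\|\le D/(L-D)$ and $\|z-Qz\|+\|Qz\|=\|z\|$. □

Fix $0<\theta<1$ and put $\psi(t)=\theta\varphi(\theta t)$. Let $u^*\le t^*$ be the least positive fixed point of $\psi$, and let $\tilde m_k$, $\tilde r_k$ and $u_k$ be given by (2.3) with $\psi$ in place of $\varphi$.

We split $\psi$ according to the schedule, using commuting indeterminates $y_k$ and $z_k$. Let $V_0=\psi(z_0)$. For $k=1,\dots,n$, substitute $z_{k-1}=y_{k-1}+z_k$ in $V_{k-1}$ and write
$$V_{k-1}=W_k+V_k,$$
where $W_k$ collects the monomials of degree at most $\bar p_k$ in $z_k$. The series $W_k$ involves only $y_0,\dots,y_{k-1},z_k$, and depends only on $p_1,\dots,p_k$. Finally, put $W_{n+1}=V_n$ and $y_n=z_n$, so that $z_k=y_k+\dots+y_n$.

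**Lemma 2.4.** *The following statements hold.*

1. *We have $u_k\le t_k$, and $u^*\to t^*$ as $\theta\to1$.*
2. *The $W_k$ have nonnegative coefficients, and $W_1+\dots+W_{n+1}=\psi(y_0+\dots+y_n)$. If $1\le i<k$, every monomial of $W_k$ has total degree greater than $\bar p_i$ in $y_i,\dots,y_n$.*
3. *Let $1\le k\le n$ and $t\in[u_{k-1},u^*]$. At $y_0=0$, $y_i=u_i-u_{i-1}$ $(1\le i<k)$ and $z_k=t-u_{k-1}$, we have $W_1+\dots+W_k=\tilde m_k(t)$ and $V_k=\tilde r_k(t)$.*

*Proof.* The scalar map $G=\psi$ satisfies (2.1), and its iterates (2.2) are the $u_k$. Hence $u_k\le t_k$ by Theorem 2.1. Also $u^*\ge\psi^i(0)$, which tends to $\varphi^i(0)$ as $\theta\to1$, and $\varphi^i(0)\uparrow t^*$. This proves the first statement.

The second follows from the construction, since for $k>i$ the series $W_k$ is formed from monomials of $V_i$.

The third follows by induction. After the substitution, $V_{k-1}$ is the expansion of $\tilde r_{k-1}(t)$ in powers of $z_k=t-u_{k-1}$. Thus $W_k$ is its Taylor polynomial of degree $\bar p_k$, which is $\tilde m_k(t)-\tilde m_{k-1}(t)$. □

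We now build the hard operators on $\ell_1^N=\ell_1(U_0)$, where $U_0=\{1,\dots,N\}$, with $A=I$. The product
$$\delta_i\delta_j=\delta_{\max(i,j)}$$
makes this space a commutative Banach algebra with unit $\delta_1$. Suppose that we are given the following data.

- Sets $U_0\supset U_1\supset\dots\supset U_n$ with $\min U_{k-1}\notin U_k$. We put $j_k=\min U_k$ for $1\le k\le n$, choose any $j_{n+1}\in U_n\setminus\{j_n\}$, and write $e_k=\delta_{j_k}$. Thus $j_1<\dots<j_{n+1}$.
- Projections $T_k$ of $\ell_1(U_{k-1})$ onto $\ell_1(U_k)$ with $\|z-T_kz\|+\|T_kz\|\le\theta^{-1/n}\|z\|$, and with $T_ke_{k-1}=0$ for $k\ge2$.

We replace the indeterminates by the linear maps
$$z_0(x)=x,\qquad z_k=T_kz_{k-1},\qquad y_k=z_k-z_{k+1}\ \ (k<n),\qquad y_n=z_n.$$
Then
$$|x|:=\sum_{k=0}^n\|y_k(x)\|\le\|x\|/\theta, \tag{2.6}$$
so the series $W_k(x)$ converge in the algebra for $\|x\|<R$.

Rounds with $p_i>q$ require a cut-off. For finite $q$ and given $\kappa,\eta>0$, take a $C^\infty$ function $\chi:\ell_1^N\to[0,1]$ that vanishes near $0$, equals $1$ for $\|z\|\ge\kappa$, and satisfies
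$$\|\chi^{(a)}(z)\|\le\eta\|z\|^{-a},\qquad 1\le a\le q+1.$$
For example, let $\zeta$ be a smooth function increasing from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Then $\chi(z)=\zeta\big(1+\mu\log(\sqrt N\|z\|_2/\kappa)\big)$ has these properties for small $\mu>0$.

Put $\chi_k(x)=\chi(z_i(x))$, where $i$ is the largest index below $k$ with $p_i>q$. If there is no such index, put $\chi_k=1$. Define
$$G(x)=\sum_{k=1}^{n+1}\chi_k(x)\,e_k\,W_k(x),\qquad F(x)=x-G(x). \tag{2.7}$$

**Lemma 2.5.** *If $q$ is finite, suppose that $(n+1)(2/\theta)^{q+1}\eta\le1-\theta$. Then the following statements hold.*

1. *$F$ is $C^\infty$ near $B$ and belongs to $\mathcal F_q$.*
2. *If $x\in B$ and $z_i(x)=0$, where $1\le i\le n$, then the terms of (2.7) with $k>i$ vanish at $x$, together with their derivatives up to order $p_i$.*
3. *If $u^*-u_n\ge\kappa$, then $x^*=\sum_{k=1}^n(u_k-u_{k-1})e_k+(u^*-u_n)e_{n+1}$.*

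*Proof.* (1) Differentiate each monomial and use $\|vw\|\le\|v\|\|w\|$. By Lemma 2.4(2) and (2.6), for unit vectors $h_1,\dots,h_j$ we get
$$\sum_k\|W_k^{(j)}(x)(h_1,\dots,h_j)\|\le\psi^{(j)}(|x|)\,|h_1|\cdots|h_j|\le\theta\,\varphi^{(j)}(\theta|x|)\le\theta\,\varphi^{(j)}(\|x\|). \tag{2.8}$$
This bounds the part of $G^{(j)}$ in which no cut-off is differentiated, and it settles the case $q=\infty$.

Now let $q$ be finite, $j\le q+1$ and $\chi_k=\chi\circ z_i$. Write $z=z_i(x)$. We may assume $z\ne0$, since otherwise $\chi_k$ vanishes near $x$. The maps $T_1,\dots,T_i$ fix $z$. Hence for $0\le s\le1$,
$$y_l(x-sz)=y_l(x)\quad(l<i),\qquad y_l(x-sz)=(1-s)y_l(x)\quad(l\ge i).$$
Thus $|x-sz|\le|x|$, and by (2.8) we have $\|W_k^{(j)}\|\le\varphi^{(j)}(\|x\|)$ on the segment from $x-z$ to $x$.

Since $\bar p_i=q$, Lemma 2.4(2) shows that $W_k$ and its first $q$ derivatives vanish at $x-z$. Taylor's formula therefore gives
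$$\|W_k^{(j-a)}(x)\|\le\varphi^{(j)}(\|x\|)\,\|z\|^a,\qquad 1\le a\le j.$$
The map $z_i$ has norm at most $1/\theta$, so $\|\chi_k^{(a)}(x)\|\le\eta\,\theta^{-a}\|z\|^{-a}$. By the Leibniz rule, the terms in which a cut-off is differentiated total at most $(n+1)(2/\theta)^{q+1}\eta\,\varphi^{(j)}(\|x\|)$. Together with (2.8), this proves (2.1).

(2) If $z_i(x)=0$, then $y_l(x)=z_l(x)=0$ for all $l\ge i$. When $p_i\le q$, every monomial of $W_k$ has more than $p_i$ linear factors that vanish at $x$. When $p_i>q$, we have $\chi_k=\chi\circ z_l$ for some $l\ge i$, so $\chi_k$ vanishes near $x$.

(3) Write $u_{n+1}=u^*$ and $v=\sum_{k=1}^{n+1}(u_k-u_{k-1})e_k$. The properties of the $T_k$ give $y_0(v)=0$ and
$$z_k(v)=\sum_{l\ge k}(u_l-u_{l-1})e_l,\qquad 1\le k\le n.$$
Each of these vectors has norm at least $u^*-u_n\ge\kappa$, so all cut-offs equal $1$ at $v$. Both $v$ and $G(v)$ lie in the span of $e_1,\dots,e_{n+1}$, which is a closed subalgebra.

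Consider the functionals $\lambda_l(x)=\sum_{i\le j_l}x_i$ for $1\le l\le n+1$, where the $x_i$ are the coordinates of $x$. They are multiplicative, and $\lambda_l(\delta_1)=1$. Also $\lambda_l(e_k)$ is $1$ for $k\le l$ and $0$ for $k>l$, so they separate the points of this span. By Lemma 2.4(3),
$$\lambda_l(G(v))=\tilde m_l(u_l)=u_l=\lambda_l(v),\qquad l\le n.$$
By Lemma 2.4(2), $\lambda_{n+1}(G(v))=\psi(u^*)=u^*=\lambda_{n+1}(v)$. Hence $G(v)=v$. Since $\|v\|=u^*\le t^*$, Theorem 2.1 gives $v=x^*$. □

**Theorem 2.2.** *Let $n,d\ge1$ and $\varepsilon>0$. Let $X=Y$ be $\ell_1$, or $L^1[0,1]$, or $\ell_1^N$ with $N\ge N_0(n,d,\varepsilon,\varphi)$, and let $A=I$. For every method of width $d$ that performs at most $n$ rounds, there is a $C^\infty$ operator $F\in\mathcal F_q$ such that*
$$\|\hat x-x^*\|\ge t^*-t_\nu-\varepsilon.$$
*Here $p_1,\dots,p_\nu$ is the schedule that the method follows on $F$, and $t_\nu$ is given by (2.3).*

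*Proof.* Choose $\theta$ with $t^*-u^*\le\varepsilon/2$, and put $\kappa=\varepsilon/2$ and $D=d+1$. Choose an integer $L>D$ with $1+2D/(L-D)\le\theta^{-1/n}$. Put $K_n=3$, $K_{k-1}=LK_k+1$ and $N_0=K_0$. We first treat $X=\ell_1^{N_0}$. If $q$ is finite, fix $\eta$ as in Lemma 2.5 and a corresponding $\chi$. These choices also serve for any smaller number of rounds.

We construct the data as the method runs. In round $k$ it names $p_k$ and $E_k$. Apply Lemma 2.3 in $\ell_1(U_{k-1})$ to the span of $z_{k-1}(E_k)$ and $e_{k-1}$, omitting the latter when $k=1$. This gives $U_k$ with $|U_k|=K_k$, and $T_k$ such that $z_k$ vanishes on $E_k$. We answer with the derivatives of
$$x-\sum_{i=1}^k\chi_i(x)\,e_i\,W_i(x),$$
which involves only data that are already fixed.

By Lemma 2.5(2), these are the true answers for every operator (2.7) that extends the present data. So at each stage the answers are those of a member of $\mathcal F_q$, and the method stops after some $\nu\le n$ rounds with an output $\hat x$.

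Since $|U_\nu|\ge3$, there are at least two choices of $j_{\nu+1}$. They give two operators in $\mathcal F_q$ with the same answers. If $u^*-u_\nu<\kappa$, then $t^*-t_\nu<\varepsilon$ by Lemma 2.4(1), and the assertion is trivial. Otherwise, by Lemma 2.5(3), the two zeros are at distance $2(u^*-u_\nu)$. For one of the operators we therefore have
$$\|\hat x-x^*\|\ge u^*-u_\nu\ge t^*-t_\nu-\varepsilon/2.$$

For each of the other spaces there are an isometry $\iota:\ell_1^{N_0}\to X$ and a linear map $\pi:X\to\ell_1^{N_0}$ of norm one with $\pi\iota=I$. In $L^1$ these are given by step functions and conditional expectation. The map $\iota\circ G\circ\pi$ satisfies (2.1) and has the fixed point $\iota x^*$. Its derivatives on $E_k\cap B$ are determined by those of $G$ on $\pi E_k$, so the same argument applies. □

Theorems 2.1 and 2.2 together give the exact worst-case error.

**Corollary 2.1.** *Let $X=Y$ be $\ell_1$ or $L^1[0,1]$, with $A=I$. Let $\mathcal P$ be a nonempty set of schedules of bounded length, such as those within a given budget. Taking the first infimum over all methods whose schedule always lies in $\mathcal P$, we have*
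$$\inf\ \sup_{F\in\mathcal F_q}\|\hat x-x^*\|=\inf_{(p_1,\dots,p_n)\in\mathcal P}(t^*-t_n).$$
*For a single schedule, the method (2.2) attains this value.*

In particular, in the worst case nothing is gained from several points per round, from an adaptive choice of the orders, or from derivatives of order above $q$.

The choice of a best method is now a scalar problem. We solve it asymptotically at $\alpha=3-2\sqrt2$. The class $\mathcal F_q$ grows with $\beta$, so for fixed $\gamma$ this is also the problem of guaranteeing an accuracy for all admissible $\alpha$ at once.

**Theorem 2.3.** *Let $g$ be given by (1.2) with $\alpha=3-2\sqrt2$, and let $X$, $Y$ and $A=F'(x_0)$ be as in Corollary 2.1. Let $n(\varepsilon)$ be the least number of rounds with which a method of the stated kind guarantees $\|\hat x-x^*\|\le\varepsilon$ on $\mathcal F_q$. Fix integers $J,H\ge0$, and let $\varepsilon\to0$.*

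1. *If $q\ge1$, at most $J$ rounds have order one and the others have order zero, then $n(\varepsilon)=\Theta(\varepsilon^{-1/(J+1)})$.*
2. *If $q\ge2$, at most $H$ rounds have order two and the others have order at most one, then*
$$n(\varepsilon)=(H+1)\big(2^H\log_2(1/\varepsilon)\big)^{1/(H+1)}+O(1).$$
3. *If $q\ge2$ and all rounds have order at most two, then $n(\varepsilon)=\log_{3/2}\log_2(1/\varepsilon)+O(1)$.*

*The implied constants depend only on $\gamma$, $J$ and $H$.*

*Proof.* By Corollary 2.1, $n(\varepsilon)$ is the least length of an admissible schedule with $s_n:=t^*-t_n\le\varepsilon$. The corollary also shows that raising the order of a round cannot increase $s_n$. By scaling we take $\gamma=1$, so that $t^*=1-1/\sqrt2$. We write $\asymp$ for equality up to positive constant factors. For $t\in[0,t^*]$ and $s=t^*-t$,
$$g(t)=\frac{2s^2}{1-t}\asymp s^2,\qquad |g'(t)|=\frac{2s(\sqrt2+s)}{(1-t)^2}\asymp s,\qquad \varphi'''(t)\asymp1.$$
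A Newton step for $g$ therefore replaces $s$ by
$$s_+=\frac{s}{2+\sqrt2\,s}\in\big[(\sqrt2-1)s,\ s/2\big]. \tag{2.9}$$

(1) Cut the schedule before each round of order one. This gives blocks of lengths $n_0,\dots,n_J$, some of which may be empty. In a block that starts from $t_h$, each $m_k$ is affine with slope $\varphi'(t_h)$. Hence
$$s_{k-1}-s_k=\frac{g(t_{k-1})}{|g'(t_h)|}\asymp\frac{s_{k-1}^2}{s_h}.$$
This step is no longer than the Newton step, so $s_k\asymp s_{k-1}$ by (2.9). Thus $1/s_k-1/s_{k-1}\asymp1/s_h$, and summation over each block gives $s_n\asymp\prod_i(1+n_i)^{-1}$. The minimum subject to $\sum_i n_i=n$ is of order $n^{-(J+1)}$.

(2) We may assume that every round has order one or two. Cut the schedule before each round of order two, obtaining blocks of lengths $n_0,\dots,n_H$. Put $b_k=\log_2(t^*/s_k)$. The first block consists of Newton steps, and (2.9) gives $1/s_k+\sqrt2=2^k(1/s_0+\sqrt2)$ there. Hence $b_{n_0}=n_0+O(1)$.

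Consider a later block that starts from $t_h$. Within it, $r_k''(t)=\varphi''(t)-\varphi''(t_h)\asymp t-t_h$ for $t\ge t_h$, and $r_k(t_{k-1})=r_k'(t_{k-1})=0$. Therefore
$$s_k^2\asymp g(t_k)=r_k(t_k)\asymp\int_{t_{k-1}}^{t_k}(t_k-t)(t-t_h)\,dt\asymp(s_{k-1}-s_k)^2(s_h-s_k).$$
The convex function $m_k$ lies above the tangent to $\varphi$ at $t_{k-1}$, so $s_k\le s_{k-1}/2$ by (2.9). Hence $s_k^2\asymp s_{k-1}^2s_h$. That is, for an absolute constant $C$,
$$|b_k-b_{k-1}-b_h/2|\le C/2. \tag{2.10}$$
Summing over a block of length $n_i$ gives
$$b_{h+n_i}-C\ge(1+n_i/2)(b_h-C),\qquad b_{h+n_i}+C\le(1+n_i/2)(b_h+C).$$
Consequently, for another constant $C'$,
$$2^{-H}(n_0-C')\prod_{i=1}^H(n_i+2)\le b_n\le2^{-H}(n_0+C')\prod_{i=1}^H(n_i+2).$$
We apply the arithmetic–geometric mean inequality on the right, and take nearly equal blocks on the left. The largest value of $b_n$ is then $2^{-H}\big((n+O(1))/(H+1)\big)^{H+1}$, which proves the assertion.

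(3) We may take every $p_k=2$. Then (2.10) holds with $h=k-1$, so $b_k=\frac32b_{k-1}+O(1)$. Since $b_k\to\infty$, it follows that $b_k\asymp(3/2)^k$ for large $k$. □

## 3. Numerical Examples

Unless otherwise stated, $g$ is given by (1.2) with $\gamma=1$ and $\alpha=3-2\sqrt2$. The tables are computed from (2.3). By Corollary 2.1, their entries are the smallest worst-case errors of all methods in $\ell_1$ with the given schedule, up to rounding.

**Example 3.1.** Table 1 lists the results for two rounds. The first two columns hold for $q\ge1$ and the others for $q\ge2$. The position of a derivative in the schedule matters: $(1,2)$ is better than $(2,1)$.

Table 1: Optimal errors after two rounds.

| schedule | (1,0) | (1,1) | (2,0) | (2,1) | (1,2) | (2,2) |
|---|---|---|---|---|---|---|
| $t^*-t_2$ | 0.0858 | 0.0559 | 0.0474 | 0.0294 | 0.0271 | 0.0145 |

**Example 3.2.** Table 2 shows the effect of one second derivative when $q\ge2$. The model retains that derivative, so it improves the rate in every later round.

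Table 2: Optimal errors $t^*-t_k$ without and with one second derivative.

| schedule | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|
| (1,1,1,1,1,1) | 2.69e-2 | 1.32e-2 | 6.53e-3 | 3.25e-3 |
| (1,1,1,2,1,1) | 2.69e-2 | 3.91e-3 | 9.17e-4 | 2.23e-4 |

**Example 3.3.** A directional derivative is determined by the values on a line. This places many known methods in short schedules. The following comparisons concern worst-case errors in $\ell_1$ for any class $\mathcal F_q$ with $q\ge1$, provided that the methods are defined on the class and their nodes stay in $B$.

- A Jacobian–vector product costs a round of order zero. Broyden's method, Anderson acceleration and Jacobian-free Newton–Krylov methods, started or preconditioned with $A$, therefore cannot beat the iteration $x_k=x_{k-1}-A^{-1}F(x_{k-1})$ with the same number of rounds.
- A step of Chebyshev's method fits the schedule $(1,0)$. It cannot beat a Newton step followed by a step with the same Jacobian.
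- A step of Halley's method, of Jarratt's method, or of any member of Homeier's family [6] with any number of nodes, fits the schedule $(1,1)$. It cannot beat two Newton steps.

**Example 3.4.** Let $\hat t_1$ be the result of one step of (1.3) applied to the function (1.2) from $0$, for any admissible $\alpha$. Theorem 2.1 of Ref. [7] asserts that $\|x_1-x^*\|\le t^*-\hat t_1$ under the γ-condition. For the schedule $(1,1)$, however,
$$\hat t_1-t_2=\frac{\frac12\beta\varphi'(\beta)-(\varphi(\beta)-\beta)}{1-\varphi'(\beta)}=\frac{\sum_{j\ge3}(j/2-1)\gamma^{j-1}\beta^j}{1-\varphi'(\beta)}>0.$$
By Theorem 2.2, no method with this schedule satisfies the asserted estimate in $\ell_1$. At $\alpha=3-2\sqrt2$, the asserted bound is $0.0491$ and the optimum is $0.0559$. At $\alpha=0.1$ the asserted bound is negative, because $\hat t_1\approx0.11532$ exceeds $t^*\approx0.11492$. This concerns only the error estimate, not the convergence of (1.3).

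For quadratic $F$ the situation is better. Then $F(y_n)=\frac12\big(F'(y_n)-F'(x_n)\big)(y_n-x_n)$, so one step of (1.3) equals two Newton steps. When $\varphi(t)=\beta+Kt^2/2$, the class $\mathcal F_\infty$ consists of quadratic operators, and on this class in $\ell_1$ Homeier's method is exactly optimal for its schedule.

## 4. Conclusion

Under a power series majorant, the scalar recursion (2.3) gives an error estimate for every schedule of derivative evaluations in every real Banach space. In $\ell_1$ and $L^1$ it gives the exact worst-case error among deterministic methods, and the iteration (1.4) attains this error with one point per round.

The lower bound relies on the $\ell_1$ norm and on large dimension, and it is not asserted for other norms or for randomised methods. The cost of solving the model equations is not counted; these equations are linear when all orders are at most one. A method that uses only part of the information in a round, as (1.3) does, is subject to the lower bound but need not attain it.
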